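# Linear Dropping Rules and the Minimum Age of Information of Long Updates in Erasure Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends status updates of $K\ge2$ packets over a channel that erases packets independently with probability $\epsilon$. After each channel use it learns the outcome, and either continues the current update or discards it for a fresh one. The known bounds on the minimum average age of information (AoI) differ by an amount linear in $K$. We determine this minimum, over all causal continue-or-drop policies, to within $O(\epsilon/((1-\epsilon)K))$, uniformly in $K$ and $\epsilon$, and give a policy of the same accuracy. For fixed $\epsilon$ and $K\to\infty$, it is optimal up to $o(1)$ to drop an update once its age exceeds $3/(2(1-\epsilon))$ times the number of its received packets. We compute the AoI of this rule up to an exponentially small error. Its distance from the optimum is of order $K^{-1/2}$ for rational $\epsilon$, and is $\exp(-K^{1/5+o(1)})$ for almost every $\epsilon$. With slope $2/(1-\epsilon)$, the rule minimizes peak AoI up to an error exponentially small in $K$.

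## I. Introduction

Remote monitoring and control depend on how recent the information at the receiver is. The age of information (AoI), introduced in [1], measures this by the time since the newest received update was generated. The peak AoI [2] is the value of the age just before a delivery.

We study updates of $K$ packets sent over a channel with erasure probability $\epsilon$. In [3], the AoI is computed for fixed redundancy and for a source that completes every update, and in [4] coding without feedback is studied. With feedback, the source can abandon an update that is progressing slowly. In [5], Feng and Yang show that the optimal policy for this decision has a threshold structure, and they find the thresholds numerically. Banerjee and Ulukus extend the model to energy harvesting [7] and parallel channels [8], with policies within factors $3/2$ and $2$ of optimal, respectively. Preemption under general service times is treated in [9].

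Our starting point is the work of Javani, Zorgui and Wang [6]. They consider *tolerance policies*, which drop an update after $c_i$ consecutive erasures of its $i$-th packet. They find the best such policy to first order as $\epsilon\to0$ with $K$ fixed. For general $\epsilon$, with $q=1-\epsilon$, they prove

$$\frac Kq\Big(1+\frac{q^K}2\Big)\le\inf_{\mathbf c}\Delta(\mathbf c)\le\Delta_\infty:=\frac{3K+\epsilon}{2q},\tag{1}$$

where $\Delta_\infty$ is the AoI of never dropping. For large $K$, the gap in (1) is about $K/(2q)$.

In this paper, we allow every causal continue-or-drop policy and reduce the gap to $O(\epsilon/(qK))$, with an absolute constant (Theorem 3). For fixed $\epsilon$ and $K\to\infty$, we then show (Theorem 4) that the optimum is

$$\Delta^*=\Delta_\infty-G_0+\frac{H_0}{K+J_0}-\begin{cases}B/\sqrt K+O(1/K)&\text{for rational }\epsilon,\\ \exp(-K^{1/5+o(1)})&\text{for almost every }\epsilon.\end{cases}$$

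Here $G_0,H_0,J_0,B$ are explicit series depending only on $\epsilon$. For almost every $\epsilon$, this gives $\Delta^*$ to all orders in $1/K$. We also show that tolerance policies stay a positive distance from the optimum as $K\to\infty$, extend the small-$\epsilon$ theorem of [6] to all causal policies uniformly in $K$, and find the minimum peak AoI up to an exponentially small error.

The proofs combine the policy comparison argument of dynamic programming [10] with the fluctuation theory of random walks [11], [12]. Our dropping rule resets in the same way as Page's CUSUM statistic [13]. A different restart problem for random walks is analyzed by potential functions in [14].

Section II gives the model and the basic lemmas. Section III treats the average AoI, Section IV treats the peak AoI, and Section V concludes.

**Notation.** Throughout, $K\ge2$, $0<\epsilon<1$, and
$$q=1-\epsilon,\qquad\mu=K/q,\qquad\alpha=3/(2q).$$
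We write $x^\pm=\max(\pm x,0)$. The positive constants $C,c$ may change from line to line. They are absolute, except in Section III-D.

## II. System Model and Preliminaries

One packet is sent per slot. Slots succeed independently with probability $q$, and feedback is immediate and error-free. The current update is in state $(n,k)$ if it was generated $n$ slots ago and $k$ of its packets have been received. It is delivered when $k=K$. After any other slot, the source continues it or drops it permanently. A fresh update starts right after each drop or delivery. Idling is covered, since it is equivalent to sending one packet and dropping the update.

A *policy* $\pi$ makes these decisions from the whole past and an independent random seed. Let $\Delta(t)$ be the age at the monitor, with $\Delta(0)=K$, and define
$$\Delta(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Delta(t)\,dt,\qquad\Delta^*=\inf_\pi\Delta(\pi).$$

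A *cycle* runs from one delivery to the next, and the first cycle starts at time $0$. Within a cycle, we measure time from its start and condition on the past and the seed. We use the following quantities.

- $y\ge K$ is the initial age, and $L$ is the length of the cycle.
- $N_t$ is the number of successes in the first $t$ slots, also for $t>L$. The time of the $K$-th success is $Y$.
- $\tau_1<\dots<\tau_m$ are the drop times, with $\tau_0=0$, $n_i=\tau_i-\tau_{i-1}$ and $k_i=N_{\tau_i}-N_{\tau_{i-1}}$.
- $D=\tau_m$ and $J=N_D$ are the wasted slots and wasted successes.
- $S=L-D$ is the initial age of the next cycle.

The area under the age curve is $A=yL+L^2/2$. Define the *gain* of the cycle by
$$W=\sum_iw_i,\qquad w_i=n_i-\frac{k_i}K\Big(y+\tau_i+\frac{K-k_i}{2q}\Big).\tag{2}$$
Equivalently,
$$W=D-\Big(\frac yK+\frac1{2q}\Big)J-\frac QK,\qquad Q=\sum_ik_i\Big(\tau_i-\frac{k_i}{2q}\Big).\tag{3}$$
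Since $\tau_i\ge k_i$ and $k_i<K$, every drop satisfies
$$w_i\le n_i-(y/K+1/2)k_i.\tag{4}$$

**Lemma 1.** *If $\mathbb EL<\infty$, then $\mathbb EL=(K+\mathbb EJ)/q$. If $\mathbb EL^2<\infty$, then*
$$\mathbb E[A-\Delta_\infty L+\mu(S-y)]=-\mu\,\mathbb EW.$$

*Proof.* The first claim is Wald's identity, because $N_L=K+J$.

Let $V$ be the time needed for $K-k$ successes. It has mean $r=(K-k)/q$ and variance $\epsilon r/q$. Put
$$h(a,n,k)=\mathbb E\Big[(a-\Delta_\infty)V+\frac{V^2}2+\mu(n+V)\Big]=r\Big(a+\frac{r-\mu}2\Big)+\mu n.$$
Consider $\int_0^t(y+s-\Delta_\infty)\,ds+h(y+t,n,k)$, where $(n,k)$ is the current state. This process starts at $\mu y$ and ends at $A-\Delta_\infty L+\mu S$. By the definition of $h$, its increment over a slot has conditional mean zero. At the $i$-th drop it falls by
$$h(y+\tau_i,n_i,k_i)-h(y+\tau_i,0,0)=\mu w_i.$$
The process and the sum of these falls are bounded by a deterministic multiple of $L^2$, so optional stopping applies. ∎

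For a number $\gamma$ and a function $f$ of at most linear growth, assign to each cycle the quantity
$$b=\mathbb E[W-\gamma J/K+f(S)]-f(y)-\gamma.\tag{5}$$
Let $I$ be the number of cycles that start before the integer time $T$.

**Lemma 2.** *Assume either that (a) $\Delta(\pi)<\infty$ and the cycles are those of $\pi$ with all drops from time $T$ on suppressed, or that (b) the cycles are those of $\pi$ and their conditional moments $\mathbb EL^4$ are uniformly bounded. Then, as $T\to\infty$, we have $\mu\,\mathbb EI\le T+o(T)$ and*
$$\frac1T\,\mathbb E\int_0^T\Delta(t)\,dt=\Delta_\infty-\gamma-\frac\mu T\,\mathbb E\sum_{\ell\le I}b_\ell+o(1).$$

*Proof.* With $g(y)=y-f(y)$, Lemma 1 gives
$$\mathbb E[A-(\Delta_\infty-\gamma)L+\mu g(S)-\mu g(y)]=-\mu b.$$
The event $\{\ell\le I\}$ is known when cycle $\ell$ starts, so we may sum over $\ell\le I$. The $g$ terms telescope. Since each cycle has $\mathbb EL\ge\mu$, both claims follow if three quantities have mean $o(T)$: the area of cycle $I$ after $T$, its duration after $T$, and $S_I$.

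In case (a), $\Delta(T)^2\le K^2+2\int_0^T\Delta(t)\,dt$ gives $\mathbb E\Delta(T)=O(\sqrt T)$. Let $V$ be the time needed for $K$ successes after $T$, which is independent of $\Delta(T)$. The three quantities are at most $\Delta(T)V+V^2/2$, $V$ and $\Delta(T)+V$.

In case (b), each is at most $A_I$, and $\mathbb EA_I\le(\sum_{\ell\le T}\mathbb EA_\ell^2)^{1/2}=O(\sqrt T)$. ∎

We use case (a) for converse bounds and case (b) for specific policies.

**Remark 1.** If $K$ is large and $y\approx\mu$, an early drop has $w_i\approx n_i-\alpha k_i$. The gain is then close to $X_D$, where
$$X_t=t-\alpha N_t$$
is a random walk with drift $-1/2$. By dropping at every new record of this walk, the source collects its maximum without knowing the future.

The *linear rule with slope $\beta$* drops exactly when $n>\beta k$. Its drop times are the strict record times of $t-\beta N_t$ that precede the delivery. For $\beta>1/q$, put $M(\beta)=\max_{t\ge0}(t-\beta N_t)$. Spitzer's formula [11] states that
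$$G(\beta):=\mathbb EM(\beta)=\sum_{t\ge1}\sum_{k=0}^t(t-\beta k)^+\nu(t,k),\qquad\nu(t,k)=\frac1t\binom tkq^k\epsilon^{t-k}.\tag{6}$$
Write $M=M(\alpha)$, $G_0=G(\alpha)$ and $p=\Pr(M=0)$. The negative drift gives $p>0$.

**Lemma 3.** *Let $0<\delta\le1/2$. Suppose a policy drops in a state with $n-\alpha k\le-\delta$, or continues in a state with $n-\alpha k\ge\delta$. Given the history up to this decision, $M-X_D\ge\delta$ with probability at least $qp$.*

*Proof.* Let the decision be made at time $t$, so that $n-\alpha k=X_t-X_{t-n}$.

In the first case, $D\ge t$. With probability $p$ the walk never again exceeds $X_t$, and then $X_D\le X_t\le X_{t-n}-\delta$.

In the second case, $D=t-n$ or $D>t$. With probability $qp$, the next slot succeeds and the walk never again exceeds $X_{t+1}\le X_t-1/2$. Then $X_D\le X_t-\delta$. ∎

## III. Average AoI

We begin with tolerance policies and small erasure probabilities. We then determine the optimum for general $K$ and $\epsilon$, and finally refine the result for long updates.

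### A. AoI with Tolerance Policies

**Theorem 1.** *Every tolerance policy $\mathbf c\in\{1,2,\dots,\infty\}^K$ satisfies*
$$\Delta(\mathbf c)\ge\Delta_\infty-G_0\ge\Delta_\infty-\frac{9\epsilon}{4q}.$$
*Moreover, there is $d(\epsilon)>0$ such that $\Delta(\mathbf c)\ge\Delta_\infty-G_0+d(\epsilon)$ for all $K\ge6$ and all $\mathbf c$.*

*Proof.* The renewal formula [6, Lemma 1] and Wald's identity give
$$\Delta(\mathbf c)=\mathbb ES+\frac{\mathbb EL^2}{2\,\mathbb EL}=\frac{3\mu}2-\mathbb EX_D+\frac{\operatorname{Var}L}{2\,\mathbb EL}.\tag{7}$$

Let $L^{(i)}$ be the first time at which an update has $i$ received packets, with $L^{(0)}=0$. Let $V$ count the transmissions of an $i$-th packet up to the first success, so $V$ is geometric. Then $L^{(i)}$ is $V$ plus the sum of $m(V)=\lceil V/c_i\rceil$ independent copies of $L^{(i-1)}$, where $m(V)=1$ if $c_i=\infty$. Since $m$ is nondecreasing, $\operatorname{Cov}(V,m(V))\ge0$. Hence
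$$\mathbb EL^{(i)}=\mathbb EV+\mathbb Em(V)\,\mathbb EL^{(i-1)},\qquad\operatorname{Var}L^{(i)}\ge\operatorname{Var}V+\mathbb Em(V)\operatorname{Var}L^{(i-1)}.$$
As $\operatorname{Var}V=(\epsilon/q)\mathbb EV$, induction gives $\operatorname{Var}L\ge(\epsilon/q)\mathbb EL$. Thus
$$\Delta(\mathbf c)\ge\Delta_\infty-G_0+\mathbb E[M-X_D].$$
Kingman's inequality [15] gives $G_0\le\operatorname{Var}X_1/(2|\mathbb EX_1|)=9\epsilon/(4q)$, which proves the first claim.

For $K\ge6$, put $r=\lceil5(\alpha-1)\rceil-1$ and consider two ways in which a cycle can begin:

1. five successes, then $r$ erasures;
2. four successes, two erasures, one success, then $r$ erasures.

The walk $X$ is negative throughout the first history and during the first seven slots of the second. It is at least $1$ at the end of the second. If $\mathbf c$ drops in either negative stretch, Lemma 3 applies to its first such drop. Otherwise $c_6>r$, so $\mathbf c$ continues through the end of the second history, and Lemma 3 applies there. The finitely many probabilities and margins involved are positive and depend only on $\epsilon$. Hence $\mathbb E[M-X_D]\ge d(\epsilon)>0$. ∎

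The bound $\Delta_\infty-9\epsilon/(4q)$ exceeds the lower bound in (1) for every $\epsilon$ and every $K\ge4$.

### B. AoI for Small Erasure Probability

The next theorem extends [6, Theorem 3] to all policies, with an error term that does not depend on $K$.

**Theorem 2.** *As $\epsilon\to0$, uniformly in $K\ge3$,*
$$\Delta^*=\frac{3K}{2q}-\epsilon\Big(1-\frac3{2K}\Big)+O(\epsilon^2).$$

*Proof.* For the upper bound, use $\mathbf c=[1,1,\infty,\dots,\infty]$, as in [6]. Then $S$ and $D$ are independent, with $\mathbb ES=\mu-2\epsilon/q$ and $\operatorname{Var}S=(K-2)\epsilon/q^2$. The law of $D$ does not depend on $K$, and $\mathbb ED=3\epsilon+O(\epsilon^2)$, $\operatorname{Var}D=5\epsilon+O(\epsilon^2)$. Substituting in the first equality of (7) gives the stated value.

For the lower bound, by Lemma 2 with $\gamma=0$ and $f=0$, it suffices to show that every cycle satisfies
$$\mathbb EW\le\frac{3\epsilon}2-\frac{3\epsilon}{2K}+C\epsilon^2.\tag{8}$$
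By (4), $W\le D-3J/2\le\tilde M:=M(3/2)$. In (6), the terms with one erasure contribute $\epsilon+\epsilon q/2$. The others contribute at most $\sum_t2^t\epsilon^{\max(2,t/3)}=O(\epsilon^2)$. Thus $\mathbb E\tilde M=3\epsilon/2+O(\epsilon^2)$. Since $2\tilde M$ is an integer, $\Pr(\tilde M>0)=O(\epsilon)$.

Suppose the policy drops after a success in slot 1. With probability $1-O(\epsilon)$, that slot succeeds and $t-3N_t/2\le-1/2$ for all $t\ge1$. On this event $W\le-1/2$. So $\mathbb EW<0$ for small $\epsilon$, and (8) holds.

Otherwise, consider the event that the first three slots are a success, an erasure and a success, and that $t-3N_t/2\le0$ for all $t\ge3$. It has probability $\epsilon-O(\epsilon^2)$, and on it $\tilde M=1/2$. If $D=2$, then (2) gives $W\le1/2-3/(2K)$. If $D\ne2$, then $W\le0\le1/2-3/(2K)$. Hence $\tilde M-W\ge3/(2K)$ on this event, and (8) follows. ∎

### C. Optimal AoI for All $K$ and $\epsilon$

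To obtain bounds that are uniform in $\epsilon$, define
$$\Theta=\max\{t\ge0:N_t\le5qt/6\},\qquad R=\max\big(\{0\}\cup\{N_t:N_t>2qt\}\big).$$

**Lemma 4.** *We have $\Pr(q\Theta\ge x)\le e^{-cx}$ for $x\ge0$, and $\mathbb E[q\Theta+(q\Theta)^2+R^2]\le C\epsilon$.*

*Proof.* For real $\lambda$, the process $\exp(\lambda N_t-qt(e^\lambda-1))$ is a supermartingale starting at $1$. For $e^\lambda=5/6$, it is at least $e^{cqt}$ whenever $N_t\le5qt/6$. For $e^\lambda=2$, it is at least $e^{cN_t}$ whenever $N_t>2qt$. The maximal inequality gives the tail bound $e^{-cx}$ for both $q\Theta$ and $R$. This proves the moment bound for $\epsilon\ge2^{-7}$.

For smaller $\epsilon$, we have $R=0$. Also, $\Theta=t$ requires at least $t/6$ erasures in $t$ slots, so $\mathbb E\Theta^2\le\sum_{t\ge1}t^22^t\epsilon^{\lceil t/6\rceil}\le C\epsilon$. ∎

Let $\beta\ge6/(5q)$. Then $t-\beta N_t<0$ for all $t>\Theta$. Consequently, for $\beta'\ge\beta$,
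$$M(\beta)\le\Theta,\qquad0\le M(\beta)-M(\beta')\le(\beta'-\beta)q\Theta.\tag{9}$$
Under the linear rule with slope $\beta$,
$$D\le\Theta,\quad J\le q\Theta,\quad L\le2(\mu+\Theta),\quad D-\beta J\ge M(\beta)-\Theta\,\mathbf 1\{q\Theta\ge K\}.\tag{10}$$
The third bound holds because $L>\Theta$ implies $5qL/6<N_L=K+J$. For the fourth, $D-\beta J$ is always nonnegative. If $q\Theta<K$, no delivery occurs by time $\Theta$, so the rule drops at every record.

**Lemma 5.** *For every policy and every $y$,*
$$W\le D-\Big(\frac yK+\frac1{2q}\Big)J+\frac{R^2}{2qK},\qquad\mathbb E[W+D/2]\le C\mu.$$

*Proof.* A term of $Q$ is negative only if $N_{\tau_i}\ge k_i>2q\tau_i$, which forces $N_{\tau_i}\le R$. The corresponding $k_i$ therefore sum to at most $R$. So $Q\ge-R^2/(2q)$, and (3) gives the first bound.

Let $s=\lceil2\mu\rceil$. By (2), $w_i\le n_i$ always, and $w_i\le n_i-2k_i/q$ when $\tau_i>s$. Hence
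$$W+\frac D2\le\frac{3D}2-\frac2q(N_D-N_s)^+\le\frac32(s+M'),$$
where $M'$ is $M(4/(3q))$ computed from the slots after $s$. By (9) and Lemma 4, $\mathbb EM'\le C/q$. ∎

Let $\pi_{\rm ad}$ be the policy that, in a cycle with initial age $y$, uses the linear rule with slope
$$\beta(y)=\frac1{2q}+\frac{\max(y,3\mu/4)}K.$$
Define
$$\Gamma=\mathbb E\,G(\beta(Y))=\sum_{y\ge K}\binom{y-1}{K-1}q^K\epsilon^{y-K}G(\beta(y)).$$

**Theorem 3.** *There is an absolute constant $C$ such that, for all $K\ge2$ and $0<\epsilon<1$,*
$$\Delta_\infty-\Gamma-\frac{C\epsilon}{qK}\le\Delta^*\le\Delta(\pi_{\rm ad})\le\Delta_\infty-\Gamma+\frac{C\epsilon}{qK}.$$

*Proof.* Put $\phi(y)=G(\beta(y))$ and $\eta=q\,\mathbb E\Theta/K\le C\epsilon/K$. Since $\beta(y)\ge5/(4q)$, (9) shows that $\phi$ is nonincreasing and $\eta$-Lipschitz, with $0\le\phi\le C\epsilon/q$. Take $f=\phi$ and $\gamma=\Gamma$ in (5).

*Upper bound.* Under $\pi_{\rm ad}$, equations (3) and (10) and the bound $Q\le JD$ give
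$$W\ge M(\beta(y))-2q\Theta^2/K.$$
Also $\phi(S)\ge\phi(L)\ge\phi(Y)-\eta(L-Y)$, and $\mathbb E[L-Y]=\mathbb EJ/q\le\mathbb E\Theta$. Therefore
$$b\ge-\frac{2q\,\mathbb E\Theta^2}K-\eta\Gamma-\eta\,\mathbb E\Theta\ge-\frac{C\epsilon}{qK}.$$
Lemma 2(b) applies by (10) and gives the upper bound.

*Lower bound when $\eta\le1/24$.* Consider any policy and a cycle with $y\ge3\mu/4$. Since $S\ge Y-D$, we have $\phi(S)\le\phi(Y)+\eta D$. By Lemma 5,
$$W+\phi(S)\le\phi(Y)+(1+\eta)D-\beta(y)J+\frac{R^2}{2qK}.$$
As $\beta(y)/(1+\eta)\ge6/(5q)$, the expression $(1+\eta)D-\beta(y)J$ is negative when $D>\Theta$. It is therefore always at most $M(\beta(y))+\eta\Theta$. It follows that
$$b\le\eta\,\mathbb E\Theta+\frac{\mathbb ER^2}{2qK}\le\frac{C\epsilon}{qK}.$$

A cycle with $y<3\mu/4$ has $b\le C\mu$ by Lemma 5. Since $y\ge K$, such cycles exist only if $\epsilon>1/4$. Each of them, except the initial cycle, follows an update whose first success was followed by $K-1$ more within $3\mu/4$ slots. The number of successes in such a window has mean at most $3K/4$. By the Chernoff bound and a sum over the slot of the first success, the expected number of these cycles before $T$ is at most $1+CqTe^{-cK}$. Their limiting contribution in Lemma 2 is at most $C\mu^2qe^{-cK}\le C\epsilon/(qK)$. This proves the lower bound.

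*Lower bound when $\eta>1/24$.* Now $K\le C$. The first bound of Lemma 5 gives $\mathbb EW\le C\epsilon/q$ when $y\ge3\mu/4$. The second gives the same when $y<3\mu/4$, because then $\epsilon>1/4$. Lemma 2 with $\gamma=0$ and $f=0$ yields $\Delta^*\ge\Delta_\infty-C\epsilon/q$. This suffices, since $\Gamma\ge0$ and $K\le C$. ∎

### D. AoI for Long Updates ($K\to\infty$)

In this subsection $\epsilon$ is fixed, $K$ is large, and constants may depend on $\epsilon$. Let $\pi_{\rm lin}$ be the linear rule with slope $\alpha$. Its decisions use neither $K$ nor the age at the monitor. Define
$$J_0=\sum_{t>\alpha k}k\,\nu(t,k),\qquad H_0=\sum_{t>\alpha k}k\Big(t-\frac k{2q}\Big)\nu(t,k),$$
$$F_K=\Delta_\infty-G_0+\frac{H_0}{K+J_0},\qquad B=\frac23\sqrt{\frac\epsilon{2\pi}}\sum_{t\ge1}\Pr(X_t=0).$$
These series converge geometrically, by Hoeffding's inequality.

Call $\epsilon$ *typical* if, for every $\omega>2$, there is $c>0$ such that $|n-\alpha k|\ge ck^{1-\omega}$ for all integers $n$ and $k\ge1$. Almost every $\epsilon$ is typical, by the Borel–Cantelli lemma. Every algebraic irrational $\epsilon$ is typical, by Roth's theorem [16].

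Let $D^\circ,J^\circ,Q^\circ$ denote $D,J,Q$ computed from the sequence of *all* strict record times of $X$, whether or not they precede the delivery.

**Lemma 6.** *We have $X_{D^\circ}=M$, $\mathbb EJ^\circ=J_0$ and $\mathbb EQ^\circ=H_0+J_0^2/(2q)$.*

*Proof.* The first claim is immediate. Since $N_t$ is determined by $t$ and $X_t$, the Spitzer–Baxter identity [12, Sec. XVIII.3] for the first record reads
$$1-\mathbb E[s^{n_1}v^{k_1};n_1<\infty]=\exp\Big(-\sum_{t>\alpha k}s^tv^k\nu(t,k)\Big),\qquad0<s,v\le1.$$
The walk starts afresh at each record. Summing over the number of records gives
$$\mathbb E[s^{D^\circ}v^{J^\circ}]=\exp\sum_{t>\alpha k}(s^tv^k-1)\nu(t,k).$$
Hence $\mathbb EJ^\circ=J_0$ and $\operatorname{Cov}(D^\circ,J^\circ)-\operatorname{Var}J^\circ/(2q)=H_0$.

The same renewal property gives $\mathbb E\sum_{i<l}k_in_l=J_0\,\mathbb ED^\circ$ and $\mathbb E\sum_{i<l}k_ik_l=J_0^2$. Therefore
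$$\mathbb E\sum_ik_i\tau_i=\operatorname{Cov}(D^\circ,J^\circ),\qquad\mathbb E\sum_ik_i^2=\operatorname{Var}J^\circ-J_0^2,$$
and the last claim follows. ∎

**Theorem 4.** *Fix $0<\epsilon<1$ and let $K\to\infty$.*

*(a) $\Delta(\pi_{\rm lin})=F_K+O(e^{-cK})$.*

*(b) $\Delta^*=F_K-B/\sqrt K+o(K^{-1/2})$. The constant $B$ is positive if and only if $\epsilon$ is rational, and in that case the error term is $O(1/K)$.*

*(c) If $\epsilon$ is typical, then $\Delta^*=F_K-\exp(-K^{1/5+o(1)})$.*

*Proof.* In (5), take
$$\gamma=G_0-\frac{H_0}{K+J_0},\qquad f(y)=-\frac{J_0(y-\mu)}K.$$
Then $\Delta_\infty-\gamma=F_K$, and $\gamma>0$ for large $K$. For any finite increasing sequence of times, define $W$ by (3) and put
$$U=W-\frac{\gamma J}K+\frac{J_0}K\Big(D-\frac Jq\Big).$$
By (3) and $J\le D$,
$$\Big|U-X_D+\frac{(y-\mu)J}K\Big|\le\frac{CD^2}K.\tag{11}$$
Let $U^\circ$ be the value of $U$ on the full record sequence. Lemma 6 gives $\mathbb E[D^\circ-J^\circ/q]=G_0+J_0/(2q)$, and then
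$$\mathbb EU^\circ=f(y)+G_0+\frac{J_0(G_0-\gamma)-H_0}K=f(y)+\gamma.$$
By Wald's identity, $\mathbb Ef(S)=(J_0/K)\,\mathbb E[D-J/q]$. Consequently,
$$b=\mathbb E[U-U^\circ].\tag{12}$$

**Part (a).** Under $\pi_{\rm lin}$, we have $U=U^\circ$ unless $q\Theta\ge K$. By (11), both are at most $Cy\Theta^2$ in absolute value. Thus $|b|\le Cye^{-cK}$. Since $\sum_{\ell\le I}y_\ell\le K+T$, Lemma 2(b) proves (a).

**Part (b).** Put $\kappa=\sum_{t=\alpha k}k\nu(t,k)=\alpha^{-1}\sum_{t\ge1}\Pr(X_t=0)$. For $x\ge-1/(4q)$, a termwise comparison in (6) gives
$$0\le G(\alpha+x)-G_0+J_0x-\kappa x^-\le|x|\,\psi(|x|).\tag{13}$$
Here $\psi(s)$ is the sum of $k\nu(t,k)$ over pairs with $k\le4qt/5$ and $0<|t-\alpha k|\le sk$. Indeed, a pair with $t\ne\alpha k$ contributes only if $t-\beta k$ changes sign between $\beta=\alpha$ and $\beta=\alpha+x$, and then it contributes at most $|x|k\nu(t,k)$.

Since $\sum_{k\le4qt/5}k\nu(t,k)\le e^{-ct}$, the function $\psi$ is bounded and tends to $0$ at $0$. If $\alpha$ is rational, the nonzero values of $|t-\alpha k|$ are bounded below. Only $t\ge c/s$ then contribute, so $\psi(s)\le Cs$.

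Apply (13) to $\xi=\beta(Y)-\alpha$. Apart from a truncation of exponentially small mean, $\xi$ equals $(Y-\mu)/K$, and $Y$ is a sum of $K$ independent geometric variables of variance $\epsilon/q^2$. Hence $\mathbb E\xi=O(e^{-cK})$ and $\mathbb E\xi^2=O(1/K)$. By Esseen's theorem [17], the distribution function of the standardized sum is within $O(K^{-1/2})$ of the normal one in $L^1$. Thus
$$\mathbb E\xi^-=\frac1q\sqrt{\frac\epsilon{2\pi K}}+O(1/K).$$
By Cauchy–Schwarz, $\mathbb E[|\xi|\psi(|\xi|)]$ is $o(K^{-1/2})$, and it is $O(1/K)$ for rational $\alpha$. So $\Gamma=G_0+B/\sqrt K$ up to these errors, and Theorem 3 gives the expansion. Finally, $X$ can return to $0$ exactly when $\alpha$, or equivalently $\epsilon$, is rational.

**Part (c), lower bound on $\Delta^*$.** Fix $\omega>2$, on which constants may now depend, and let $t_0=\lceil K^{1/(2\omega+1)}\rceil$. Choose $\delta=ct_0^{1-\omega}\le1/2$ so that $|n-\alpha k|\ge\delta$ in every state with $1\le n\le t_0$. Put $z=\zeta\delta K/t_0$, with a small constant $\zeta>0$ chosen below. For large $K$, we have $t_0\le z=o(K)$ and $z^2/K\ge c\zeta^2t_0$.

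Consider any policy and a cycle with $|y-\mu|\le z$. Let $\beta_1=1/q+1/4<\alpha$. By (4), for large $K$, the $i$-th drop contributes to $U$ at most
$$(1+J_0/K)(n_i-\beta_1k_i).\tag{14}$$
Let $\Lambda$ be the last time $t$ with $t-\beta_1N_t\ge-1$. It has an exponential tail by Hoeffding's inequality, and $D^\circ\le\Lambda$. If $D>\Lambda$, then (14) gives $U<-1$. If $D\le\Lambda$, we bound $U$ by (11). Applying (11) also to $U^\circ$, we obtain in both cases
$$U-U^\circ\le-\min(1,M-X_D)+\frac{C\Lambda(z+\Lambda)}K.\tag{15}$$
The last term is at most $Ct_0z/K$ if $\Lambda\le t_0$, and at most $C\Lambda^2$ always.

Let $\sigma$ be the first time at which the policy decides differently from $\pi_{\rm lin}$, with $\sigma=\infty$ if there is none. No delivery occurs by time $t_0<K$. On the event $\{\sigma>t_0,\ \Lambda\le t_0\}$, the drops up to time $t_0$ are therefore exactly the full record sequence. By (14), any later drops contribute in total at most
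$$(1+J_0/K)\big[(D-\beta_1J)-(D^\circ-\beta_1J^\circ)\big]<0.$$
So $U\le U^\circ$ on this event. On $\{\sigma\le t_0\}$, Lemma 3 applies at time $\sigma$. Combining these facts with (12) and (15),
$$b\le\Pr(\sigma\le t_0)\Big(-qp\delta+\frac{Ct_0z}K\Big)+C\,\mathbb E[\Lambda^2;\Lambda>t_0].$$
Here $C$ does not depend on $\zeta$. Choosing $\zeta\le qp/C$ gives $b\le Ce^{-ct_0}$.

In a cycle with $|y-\mu|>z$, we use $U\le W+D/2$ and Lemma 5 to get $b\le Cy$. Delivered updates start in distinct slots, and each takes exactly the time to the $K$-th success from its start. Summing over starting slots and using Bernstein's inequality,
$$\mathbb E\sum_{\ell\le I}y_\ell\mathbf 1\{|y_\ell-\mu|>z\}\le K+T\,\mathbb E[Y;|Y-\mu|>z]\le K+CTKe^{-ct_0}.$$
Lemma 2(a) now gives, for every $\omega>2$,
$$\Delta^*\ge F_K-CK^2\exp\big(-cK^{1/(2\omega+1)}\big).\tag{16}$$

**Part (c), upper bound on $\Delta^*$.** The continued fraction convergents $n/k$ of $\alpha$ lie alternately below and above $\alpha$. They satisfy $|n-\alpha k|<1/k'$, where $k'$ is the next denominator [18]. Typicality gives $k'\le k^{1+o(1)}$. We can therefore choose $n>k$ with
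$$K^{1/5}\le k\le K^{1/5+o(1)},\qquad-1/k<u:=n-\alpha k<0.$$

Now put $z=2K/k^2$, and modify $\pi_{\rm lin}$ in one situation. If $y\le\mu-z$ and the cycle begins with $k$ successes followed by $n-k$ erasures, drop at time $n$ and then return to $\pi_{\rm lin}$. The walk is negative along this pattern, which has probability at least $e^{-Ck}$.

In this situation, let $M'$ and $\Theta'$ be $M$ and $\Theta$ computed from the slots after time $n$. Let $U'$ be the value of $U$ on the sequence consisting of $n$ and all records of the walk restarted at $n$. In all other situations, put $U'=U^\circ$. As in part (a),
$$b=\mathbb E[U'-U^\circ]+O(ye^{-cK}).$$

When the extra drop occurs and $M'>-u$, the two sequences have the same last time, and hence the same $D$ and $J$. When it occurs and $M'\le-u$, the record sequence of $X$ is empty. Thus (11) gives
$$U'-U^\circ\ge\mathbf 1\{M'\le-u\}\Big(-\frac1k+\frac{zk}K\Big)-\frac{C(n+\Theta')^2}K.$$
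The right side has conditional mean at least $p/k-Ck^2/K\ge p/(2k)$. Consequently,
$$b\ge e^{-Ck}\,\mathbf 1\{y\le\mu-z\}-Cye^{-cK}.\tag{17}$$

It remains to count the cycles with $y\le\mu-z$. In any cycle, suppose that the first $n$ slots succeed, that $M=0$, and that $Y\le\mu-z$. Then nothing is dropped and $S\le\mu-z$. These three events are increasing in the independent success indicators, so they are positively correlated by Harris's inequality [19]. Stirling's formula gives
$$\Pr(Y=\lfloor\mu-z\rfloor)\ge cK^{-1/2}e^{-Cz^2/K},$$
and $z^2/K\le4k$. Hence every cycle has
$$\Pr(S\le\mu-z)\ge q^np\Pr(Y\le\mu-z)\ge e^{-Ck}.$$

By (10), the modified policy satisfies condition (b) of Lemma 2 and has $\mathbb EL\le C\mu$. So $\mathbb EI\ge T/(C\mu)$, and the expected number of cycles $\ell\le I$ with $y_\ell\le\mu-z$ is at least $e^{-Ck}T/\mu-1$. Lemma 2 and (17) give
$$\Delta^*\le F_K-e^{-Ck}+Ce^{-cK}=F_K-\exp(-K^{1/5+o(1)}).$$
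Together with (16), this proves (c). ∎

**Remark 2.** For rational $\epsilon$, the walk visits states with $n=\alpha k$, in which dropping and continuing are equally good to leading order. The policy $\pi_{\rm ad}$ breaks these ties using the age at the monitor, and this earns the term $B/\sqrt K$. For every fixed $\epsilon$ and large $K$, Theorems 1 and 4 show that $\pi_{\rm lin}$ beats every tolerance policy by at least $d(\epsilon)/2$.

**Remark 3.** For $\epsilon=1/2$, the walk $X$ has steps $+1$ and $-2$. Thus $\Pr(M\ge m)=r^m$, where $r=(\sqrt5-1)/2$ solves $2r=1+r^3$, and $G_0=(1+\sqrt5)/2$. Using $\sum_{k\ge1}\binom{3k}k8^{-k}=3/\sqrt5$, we obtain
$$\Delta^*=3K-\frac{\sqrt5}2-\frac1{\sqrt{5\pi K}}+O(1/K).$$
In this case, the two bounds in (1) are $2K+K2^{-K}$ and $3K+1/2$.

## IV. Minimizing Peak AoI

The age just before the $\ell$-th delivery is $y_\ell+L_\ell$. Define
$$PAoI(\pi)=\limsup_{m\to\infty}\frac1m\,\mathbb E\sum_{\ell\le m}(y_\ell+L_\ell),$$
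with value $\infty$ if some cycle has infinite mean length. Let $PAoI^*$ be its infimum over all policies, and let $\pi_{\rm pk}$ be the linear rule with slope $2/q$.

**Theorem 5.** *There are absolute constants $C,c>0$ such that, for all $K\ge2$ and $0<\epsilon<1$,*
$$\frac{2K}q-G(2/q)\le PAoI^*\le PAoI(\pi_{\rm pk})\le\frac{2K}q-G(2/q)+\frac Cqe^{-cK}.$$

*Proof.* Since $y_1=K$ and $y_{\ell+1}=S_\ell$,
$$\sum_{\ell<m}(S_\ell+L_\ell)\le\sum_{\ell\le m}(y_\ell+L_\ell)\le K+\sum_{\ell\le m}(S_\ell+L_\ell).$$
In a cycle of finite mean length, Wald's identity gives
$$\mathbb E[S+L]=\mathbb E[2L-D]=2\mu-\mathbb E[D-2J/q].$$
The lower bound follows from $D-2J/q\le M(2/q)$. Under $\pi_{\rm pk}$, (10) shows that the expected loss in this inequality is at most $\mathbb E[\Theta;q\Theta\ge K]$. By Lemma 4, this is at most $Ce^{-cK}/q$. ∎

## V. Conclusion

We related the benefit of dropping updates to the maximum of a random walk with negative drift. This gives the minimum average AoI over causal continue-or-drop policies to within $O(\epsilon/(qK))$ for all $K\ge2$ and $0<\epsilon<1$, and to all orders in $1/K$ for almost every fixed $\epsilon$. It also gives the minimum peak AoI up to an exponentially small error. We have not evaluated the absolute constants or identified the exactly optimal policy for each finite $K$. Sources that resume dropped updates or code across updates lie outside our model.
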